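# Sharp Horizon Dependence of Picard-Type Operator Learning for Nonlinear Heat Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solution operators are often iterated over many time blocks. Taniguchi and Sonoda showed that, on one short block, the statistical cost of Picard depth is bounded. We determine the cost of the time horizon $\tau$ in their main example, the heat equation on the torus with an unknown $L$-Lipschitz nonlinearity. In every dimension, the solution operators up to time $\tau$ have metric entropy of exact order $e^{L\tau}/(\tau\varepsilon)$. The distribution-free minimax risk for learning them from point queries on $n$ noiseless trajectories has exact order $\min\{1,e^{L\tau}/(\tau n)\}$. Thus the Grönwall entropy bound can be improved by a factor $\tau$, and by no more. The lower bound stores exponentially many bits in the nonlinearity and reads them with initial data that have a plateau. The upper bound uses quantitative unique continuation to show that no initial datum reads the nonlinearity more efficiently.

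## 1 Introduction

Operator learning replaces a numerical solver by a model fitted to sample solutions. For an evolution equation, the model is usually built on a short time block and then composed with itself. It therefore has two kinds of depth: the number of solver steps within a block, and the number of blocks.

Taniguchi and Sonoda (2026) analyzed the first kind. For $\partial_tu-\Delta u=F(u)$ with an unknown Lipschitz function $F$, they obtained an estimation error $O(n^{-1/2})$ uniformly in the number of Picard steps. For the second kind they proved an error propagation bound. Its constant grows exponentially with the number of blocks, and it assumes uniform control of the local error.

A propagation bound does not tell us how much data is necessary. A learner could be trained at the target time, and sensitivity to $F$ need not make its task hard. The scalar equation $\dot u=F(u)$ is as sensitive as the PDE. Yet its time-$\tau$ maps are monotone functions, which can be learned at a rate independent of $\tau$. The PDE is also order preserving, and it smooths its data. One might therefore expect the exponential factor to be removable.

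This paper shows that it is not, and finds the exact growth. The number of trajectories needed for a fixed small risk is of order

$$A_\tau:=\frac{e^{L\tau}}{\tau}.$$

The denominator has the following origin. A solution responds appreciably to an oscillation of $F$ of width and height $h$ only while it is almost flat on a sizable set. It can remain flat to accuracy $h$ on part of the torus for a time of order $1/\log(1/h)$. Unique continuation forbids a longer time, unless the solution is almost constant everywhere. The response $h/\log(1/h)$ is then amplified by at most $e^{L\tau}$. So the finest scale of $F$ that affects the output by a constant is $h\asymp\tau e^{-L\tau}$.

We prove three results. First, we determine the metric entropy of the rollout class up to constants, jointly in the horizon and the accuracy. Second, we determine its minimax risk and its worst-case Rademacher complexity. Third, we show that on one block the optimal expected risk is of order $n^{-1}$, while the order $n^{-1/2}$ of the Rademacher complexity is sharp.

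## 2 Related Work

Picard-aligned neural operators were constructed by Furuya, Taniguchi and Okuda (2025), and our setting is that of Taniguchi and Sonoda (2026, Sections 6–7). Chandramoorthy, Sanz-Alonso and Waniorek (2026) prove polynomial sample bounds for dissipative equations at a fixed time. Schaeffer (2026) bounds parameter counts for semilinear equations from above and below in terms of the accuracy. For our class, Grönwall's inequality and the estimates of Kolmogorov and Tikhomirov (1959) give entropy $O(e^{L\tau}/\varepsilon)$. We know of no earlier improvement of this bound and no lower bound that grows with $\tau$.

The closest result on composition is due to Sonoda et al. (2026). They give a layerwise covering bound and construct layers that write, shift and expand a memory, so that the entropy is exponential in the depth. Their layers may change from step to step. Here a single order-preserving map, prescribed by a scalar PDE, is repeated. Hanneke, Mehalel and Moran (2026) study horizon dependence for autoregressive models.

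Our unique continuation argument combines the frequency function of Poon (1996), see also Escauriaza, Fernández and Vessella (2006), with the subdivision method that Logunov and Malinnikova (2018) developed for elliptic equations. Observability from measurable sets with bounded space-time potentials was recently proved by Zhu (2026) in one dimension and by Wang and Zhang (2026). We need a sublevel estimate with a specific sharp order, and we prove it directly. The learner in Theorem 5.1 is a variant of the entropy-potential method of Doron-Arad, Mehalel and Mossel (2026).

## 3 Problem Setting

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. We consider

$$\partial_tu-\Delta u=F(u),\qquad u(0)=u_0. \tag{P}$$

As in Taniguchi and Sonoda (2026), fix $R,M,L,T>0$ with $R+TLM\le M$ and $TL\le\delta<1$. Let $U_{0,R}$ be the closed ball of radius $R$ in $C(\mathbb T^d)$. The initial data lie in

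$$U_0=\{u_0:\|u_0\|_{H^{s_0}}\le R_0\}\subset U_{0,R},\qquad s_0>d/2,\quad R_0>0.$$

Constants $c,C>0$ may depend on these fixed parameters, but never on $\tau,\varepsilon,n,q$. We write $\|\cdot\|$ for the $L^2$ norm with respect to normalized measure on $\mathbb T^d$.

### 3.1 Target Operator Class

Define

$$\mathcal F=\{F:[-M,M]\to\mathbb R:\ F(0)=0,\ \operatorname{Lip}(F)\le L,\ F(R)\le0\le F(-R)\}.$$

The sign condition is equivalent to the invariance of $U_{0,R}$, so the rollout is admissible on every block. Let $b_F(u_0,z)$ be the value of the solution of (P) at $z=(x,t)$. The *rollout class* is

$$\mathcal B_\tau=\{b_F|_{U_0\times\mathbb T^d\times[0,\tau]}:F\in\mathcal F\}.$$

We denote by $\mathcal H_\tau(\varepsilon)$ the logarithm of its $\varepsilon$-covering number in the supremum norm. We also set $\Sigma_\tau=\mathbb T^d\times[\max\{T,\tau-T\},\tau]$, which is the last time block when $\tau\ge2T$.

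### 3.2 Population and Minimax Risks

Let $\Pi$ and $\mu$ be probability measures on $U_0$ and $\mathbb T^d\times[0,\tau]$. A learner receives $n$ independent samples $(u_{0,i},z_{i,1},\dots,z_{i,q})\sim\Pi\otimes\mu^{\otimes q}$ with exact labels $b_F(u_{0,i},z_{i,j})$. It may return any measurable predictor $\widehat b$. The minimax risk is

$$\mathfrak M(n,q,\tau)=\inf_{\widehat b}\ \sup_{\Pi,\mu}\ \sup_{F\in\mathcal F}\ \mathbb E\,\|\widehat b-b_F\|^2_{L^2(\Pi\otimes\mu)}.$$

With independent uniform signs $\sigma_{ij}$, the trajectory-normalized Rademacher complexity is

$$\widehat{\mathfrak R}(\mathcal B_\tau)=\mathbb E_\sigma\sup_{b\in\mathcal B_\tau}\frac1{n\sqrt q}\sum_{i,j}\sigma_{ij}\,b(u_{0,i},z_{i,j}).$$

## 4 Metric Entropy of the Rollout Class

**Theorem 4.1 (Sharp entropy).** *There is $\varepsilon_0>0$ such that, for all $\tau\ge T$ and $0<\varepsilon\le\varepsilon_0$,*

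$$c\,\frac{e^{L\tau}}{\tau\varepsilon}\le\mathcal H_\tau(\varepsilon)\le C\,\frac{e^{L\tau}}{\tau\varepsilon}.$$

*The upper bound holds for all $\varepsilon>0$, and also with $U_{0,R}$ in place of $U_0$.*

### 4.1 The Lower Bound

The lower bound follows from a construction that realizes all sign patterns.

**Proposition 4.2 (Sign patterns).** *There is $\varepsilon_1>0$ with the following property. For $\tau\ge T$ and $0<\varepsilon\le\varepsilon_1$, there exist $K\ge cA_\tau/\varepsilon$, smooth data $\phi_1,\dots,\phi_K\in U_0$, numbers $r_1,\dots,r_K$, and a continuous map $\theta\mapsto F_\theta$ from $[-1,1]^K$ to $\mathcal F$ such that*

$$\theta_k\bigl(b_{F_\theta}(\phi_k,z)-r_k\bigr)\ge\varepsilon\qquad\text{whenever }|\theta_k|=1\text{ and }z\in\Sigma_\tau. \tag{1}$$

The vertices of the cube give $2^K$ elements of $\mathcal B_\tau$ at mutual distance at least $2\varepsilon$. Hence $\mathcal H_\tau(\varepsilon/2)\ge K\log2$. The proposition is proved in Appendix C.

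*Remark (Spatial variation is necessary).* Suppose that (1) holds for constant data $\phi_1<\dots<\phi_K$. The comparison principle and the choice $\theta_k=1$, $\theta_{k+1}=-1$ give $r_{k+1}-r_k\ge2\varepsilon$. Thus $K\le1+R/\varepsilon$ at every horizon.

### 4.2 The Upper Bound

The gain over Grönwall's inequality comes from the next estimate. In it and in Lemma 4.4, $I\subset(0,\infty)$ is an open interval of length at most one, $\Lambda\ge1$, and $C$ depends only on $d$ and $L$.

**Proposition 4.3 (Sublevel sets).** *Let $v:\mathbb T^d\times(0,\infty)\to\mathbb R^d$ be a smooth solution of $\partial_tv=\Delta v+Vv$, where $V$ is smooth, scalar and $|V|\le L$. If $\|v(t)\|\ge e^\Lambda$ on $I$, then*

$$\bigl|\{(x,t)\in\mathbb T^d\times I:\ |v(x,t)|\le\|v(t)\|^{3/4}\}\bigr|\le C/\Lambda.$$

No bound on the frequency of $v$ is assumed. Applied to $\nabla u$, the estimate shows that an oscillating function of $u$ averages out away from a small set.

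**Lemma 4.4 (Averaging).** *Let $u$ solve (P) with continuous initial datum and a smooth $L$-Lipschitz nonlinearity on $\mathbb R$. Suppose that $h>0$ and $\|\nabla u(t)\|\ge he^\Lambda$ on $I$. Then there is a set $E\subset\mathbb T^d\times I$ with $|E|\le C/\Lambda$ such that*

$$\Bigl|\int_I\!\int_{\mathbb T^d}\psi\,\Psi'(u)\Bigr|\le\int_E|\Psi'(u)|+Ce^{-\Lambda/2}h^{-1}\sup|\Psi(u)|$$

*for all $\Psi\in C^1(\mathbb R)$ and all $\psi$ with $|\psi|+|\nabla_x\psi|\le1$.*

Both statements are proved in Appendix A. In Appendix B we approximate $F$ to accuracy $h=\varepsilon/A_\tau$ and its primitive to accuracy $h^2$, so that the error oscillates. Lemma 4.4 controls the effect of this error until the solution becomes almost constant. After that, an ODE argument shows that only $O(\tau/\varepsilon)$ short intervals require a finer approximation.

*Remark (Finite Picard depth).* The $\ell$-step Picard model has local error at most $M\delta^\ell/(1-\delta)$ (Taniguchi and Sonoda, 2026, Lemma 4.1). The exact block map is $e^{LT}$-Lipschitz, so the clipped rollout is within $C\delta^\ell e^{L\tau}$ of $b_F$. Theorem 4.1 therefore also holds for the rolled-out Picard class once $\ell\ge C(\tau+|\log\varepsilon|)$.

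## 5 Generalization Error Bounds

**Theorem 5.1 (Minimax risk and Rademacher complexity).** *Let $\tau\ge T$ and $n,q\ge1$.*

*(i) The minimax risk satisfies*

$$c\min\Bigl\{1,\frac{e^{L\tau}}{\tau n}\Bigr\}\le\mathfrak M(n,q,\tau)\le C\min\Bigl\{1,\frac{e^{L\tau}}{\tau n}\Bigr\}.$$

*The lower bound holds even if the learner knows $\Pi$ and $\mu$.*

*(ii) Every sample satisfies $\widehat{\mathfrak R}(\mathcal B_\tau)\le C\sqrt{A_\tau/n}$. Conversely, there are initial data for which*

$$\widehat{\mathfrak R}(\mathcal B_\tau)\ge c\min\{1,\sqrt{A_\tau/n}\}$$

*for every choice of query points in $\Sigma_\tau$.*

For $\tau=T$, the statistical term $n^{-1/2}$ of Taniguchi and Sonoda (2026, Theorem 7.4) can thus be lowered to $n^{-1}$ in expectation, and no further. By (ii), this cannot be done by estimating the Rademacher complexity more carefully.

The lower bound in (i) places all queries at one point. With finite-precision data, the same threshold applies to every query distribution on the last block and every method of collecting data.

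**Corollary 5.2 (Finite information).** *For each $\tau\ge T$ there is $\Pi$ such that the following holds for every $\mu$ supported in $\Sigma_\tau$. A possibly randomized procedure that receives $B\le cA_\tau-1$ bits of information about $F$ has expected risk at least $c$ for some $F\in\mathcal F$.*

This covers rounded labels from adaptively chosen inputs and times, including training on the first block followed by rollout. The proofs are in Appendix D.

## 6 Conclusion

For the scalar nonlinear heat equation, the two kinds of depth have very different costs. Picard steps within a block add a bounded amount of complexity. Successive blocks raise the complexity to $e^{L\tau}/\tau$, although all blocks share one scalar function. The same quantity governs the entropy, the minimax risk and the Rademacher complexity. A better distribution-free guarantee therefore needs further assumptions on the equation or richer observations.

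## Limitations

The lower bounds are worst-case statements, and particular input distributions may be much easier. The construction uses an unstable equilibrium, so it does not apply to strictly dissipative nonlinearities. The optimal learner is not a Picard-type neural operator, and we make no claim about its running time. We do not track the dependence of the constants on $d$, $L$ or $s_0$.

## A Sublevel Sets: Proofs of Proposition 4.3 and Lemma 4.4

In this appendix, constants depend only on $d$ and $L$. We regard $v$ as a periodic function on $\mathbb R^d$.

### A.1 Frequency Functions

Let $f$, $\mathcal Lf$ and $Vf$ be vectors in a real Hilbert space, with $|Vf|\le L|f|$. Put $H=|f|^2$ and $D=-\langle f,\mathcal Lf\rangle$. The Cauchy–Schwarz inequality for $f$ and $\mathcal Lf+Vf/2$ gives

$$Q:=\bigl(|\mathcal Lf|^2+\langle\mathcal Lf,Vf\rangle\bigr)H-D\bigl(D-\langle f,Vf\rangle\bigr)\ge-L^2H^2/4. \tag{2}$$

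Set $a(t)=\log\|v(t)\|$ and $\lambda(t)=\|\nabla v(t)\|^2/\|v(t)\|^2$. With $f=v(t)$ and $\mathcal L=\Delta$, differentiation gives $\lambda'=-2Q/H^2$. Hence, as in Bardos and Tartar (1973),

$$|a'+\lambda|\le L,\qquad\lambda'\le L^2/2. \tag{3}$$

In particular, $v(t)\not\equiv0$ for every $t>0$.

Let $G_s(y)=(4\pi s)^{-d/2}e^{-|y|^2/4s}$ and $s_*=\min\{1,1/L\}$. For $z=(x,t)$ and $0<s\le s_*$ with $s<t$, define

$$H_z(s)=\bigl(G_s*|v(t-s)|^2\bigr)(x),\qquad D_z(s)=\bigl(G_s*|\nabla v(t-s)|^2\bigr)(x),$$

$$N^0_z(s)=\frac{2sD_z(s)}{H_z(s)},\qquad N_z(s)=N^0_z(s)+\frac{L^2s^2}2.$$

**Lemma A.1.** *Write $z'=(x',t')$ and $\rho=|x-x'|^2/s$.*

*(a) $N_z$ is nondecreasing, and for $s'<s$,*

$$\Bigl|\log\frac{H_z(s)}{H_z(s')}-\int_{s'}^sN_z(\sigma)\frac{d\sigma}\sigma\Bigr|\le3.$$

*(b) If $|t'-t|\le s/2$, then $|v(z')|^2\le Ce^\rho H_z(s)$. If $|t'-t|\le s/4$ and $s'\le s/16$, then $H_{z'}(s')\le Ce^{2\rho}H_z(s)$.*

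*(c) There is $C_1\ge1$ such that $N_{z'}(s/32)\le C_1(N_z(s)+1+\rho)$ whenever $|t'-t|\le s/128$.*

*(d) Let $0<\sigma<s$. The ball $\{y:|y-x|^2\le3(6d+8N_z(s))s\}$ contains points $x'$ and $x''$ with*

$$N_{(x',t-s+\sigma)}(\sigma)\le3\frac\sigma sN_z(s)+1,\qquad|v(x'',t-s)|^2\ge\tfrac12H_z(s).$$

*Proof.* Take $x=0$ and put $f=v(t-s)$.

(a) Work in $L^2(G_s)$ with $\mathcal L=\Delta-\frac y{2s}\cdot\nabla$, so that $D=-\langle f,\mathcal Lf\rangle$. Integration by parts gives

$$H'=2D-2\langle f,Vf\rangle,\qquad D'=2\!\int|\nabla^2f|^2G_s+2\langle\mathcal Lf,Vf\rangle,$$

$$\int|\mathcal Lf|^2G_s=\int|\nabla^2f|^2G_s+\frac D{2s}.$$

By (2), $(N^0)'=4sQ/H^2\ge-L^2s$. Also $|s(\log H)'-N^0|\le2Ls$. Both assertions follow.

(b) Put $\sigma=t'-t+s\in[s/2,3s/2]$. The comparison principle gives $|v(t')|\le e^{L\sigma}G_\sigma*|f|$. By Cauchy–Schwarz,

$$|v(z')|^2\le CH_z(s)\int\frac{G_\sigma(x'-y)^2}{G_s(y)}\,dy\le CH_z(s)\exp\frac{|x'|^2}{4s-2\sigma}\le Ce^\rho H_z(s).$$

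For the second assertion, integrate this bound at time $t'-s'$ against $G_{s'}(x'-\cdot)$.

(c) By (b), we have $H_{z'}(s/16)\le Ce^{2\rho}H_z(s)$ and $H_z(s/512)\le Ce^{64\rho}H_{z'}(s/32)$. Two applications of (a) give

$$N_{z'}(s/32)\log2\le\log\frac{H_z(s)}{H_z(s/512)}+66\rho+C\le N_z(s)\log512+66\rho+C.$$

(d) Since $yG_s=-2s\nabla G_s$, integration by parts and Young's inequality give

$$\int|y|^2|f|^2G_s\le2dsH+\tfrac12\int|y|^2|f|^2G_s+8s^2D.$$

Let $(X,Y)$ have density $H^{-1}G_{s-\sigma}(x')G_\sigma(x'-y)|f(y)|^2$ in $(x',y)$. The last inequality yields $\mathbb E|Y|^2\le(4d+8N_z(s))s$. Given $Y$, the variable $X$ is Gaussian with mean $(1-\sigma/s)Y$ and covariance at most $2\sigma\,\mathrm{Id}$. Hence $\mathbb E|X|^2\le(6d+8N_z(s))s$.

The semigroup property gives

$$\mathbb E\,N^0_{(X,t-s+\sigma)}(\sigma)=\frac{2\sigma}H\int G_{s-\sigma}(x')D_{(x',t-s+\sigma)}(\sigma)\,dx'=\frac\sigma sN^0_z(s).$$

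Markov's inequality for these two expectations produces $x'$. Finally, the ball carries at least two thirds of the integral $H=\int|f|^2G_s$, which produces $x''$. ∎

### A.2 A Remez-Type Inequality

Let $\nu\ge1$ and $s\le s_*$. A *$(\nu,s)$-box* is the product $B$ of a cube of side $\sqrt{\nu s}$ and an interval of length $s$ in $(s,\infty)$, such that $N_z(s)\le\nu$ for all $z\in B$.

**Lemma A.2.** *Every $(\nu,s)$-box satisfies*

$$\frac1{|B|}\int_B\Bigl(\frac{H_z(s)}{|v(z)|^2}\Bigr)^{c/\nu}dz\le C.$$

*Proof.* Put $\nu_*=16C_1$ and $s'=4^{-m}s$, where $m=m(d,L)$ is a large integer. Divide $B$ into $2^{m(d+2)}$ congruent boxes of side $\sqrt{\nu s'}$ and duration $s'$. By Lemma A.1(a), they are $(\nu,s')$-boxes. We claim that one of them, called *good*, has the following property at each of its points $z$:

- if $\nu\ge\nu_*$, then $N_z(s')\le\nu/4$;
- if $\nu<\nu_*$, then $H_z(s')\le C|v(z)|^2$.

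Apply Lemma A.1(d) at the center $z_0$ of $B$, at scale $S=s/(700d)$. The ball in that lemma then has radius at most $\sqrt{\nu s}/4$.

Suppose that $\nu\ge\nu_*$. With $\eta=1/(32C_1)$ and $\sigma=\eta S$, we find $z'\in B$ with $N_{z'}(\sigma)\le3\eta\nu+1$. Take $m$ so large that $s'\le\eta\sigma/(128d)$. On the small box containing $z'$, Lemma A.1(a) and (c) give

$$N_z(s')\le C_1(4\eta\nu+2)\le\nu/4.$$

Suppose that $\nu<\nu_*$. By Lemma A.1(d) and (a), we find $z'$ in the concentric half of $B$, at time distance $S$ from $z_0$, with $|v(z')|^2\ge cH_{z_0}(s)$. By Lemma A.1(b), $|v|^2\le CH_{z_0}(s)$ on $B$. For large $m$, the interior parabolic Hölder estimate gives $|v|^2\ge cH_{z_0}(s)/4$ on the small box containing $z'$. On that box, Lemma A.1(b) also gives $H_z(s')\le CH_{z_0}(s)$. This proves the claim.

Now choose $z$ uniformly in $B$, and repeatedly pass to the small box that contains it. Call $\nu'$ the level of a $(\nu',s')$-box. When a good box is reached at a level $\nu'\ge\nu_*$, split it into $2^d$ boxes of level $\nu'/4$ and continue with the one containing $z$. When a good box is reached at a level below $\nu_*$, stop.

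Each step reaches a good box with conditional probability at least $p=2^{-m(d+2)}$. Thus the number $\xi_j$ of steps taken at level $4^{-j}\nu$ satisfies $\mathbb P(\xi_j>i)\le(1-p)^i$. By Lemma A.1(a), each such step lowers $\log H_z$ by at most $C4^{-j}\nu$. Hence

$$\log\frac{H_z(s)}{|v(z)|^2}\le C+C\nu\sum_{j\ge0}4^{-j}\xi_j.$$

For small $c$, Jensen's inequality gives $\mathbb E\exp\bigl(c\sum_j\frac34\,4^{-j}\xi_j\bigr)\le\sup_j\mathbb Ee^{c\xi_j}\le C$. ∎

### A.3 Proof of Proposition 4.3

Let $E$ be the sublevel set. We may assume that $\Lambda$ is large.

**Step 1: Decomposition by the size of the solution.** Put $\Lambda_j=2^j\Lambda$ and $\alpha_{-1}=\sup I$. For $j\ge0$, let $\alpha_j=\inf\{t\in I:a(t)\le2\Lambda_j\}$, with $\inf\emptyset=\sup I$. The intervals $I_j=(\alpha_j,\alpha_{j-1})$ cover $I$ up to a countable set.

By (3), we have $\Lambda_j\le a\le2\Lambda_j+L$ on $I_j$, and $\int_{I_j}\lambda\le\Lambda_j+2L$. Since $\lambda'\le L^2/2$, it follows that

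$$\lambda(t)\le\frac{C\Lambda_j}{t-\alpha_j}\qquad(t\in I_j). \tag{4}$$

**Step 2: Choice of boxes.** Let $k\ge2$ be such that $J=\alpha_j+\Lambda_j^{-1}[4^k,4^{k+1}]$ meets $I_j$. Put $s=2^k/\Lambda_j$. Then $4^k\le\Lambda_j$, and so $s\le\Lambda^{-1/2}\le s_*/2$.

Apply (4) at $\alpha_j+4^k/(2\Lambda_j)$ and then use (3). This gives $\lambda\le C/s^2$ on $[t-2s,t]$ for every $t\in J$. The two-sided bounds on the periodic heat kernel give

$$|\log H_z(\sigma)-2a(t-\sigma)|\le C/\sigma. \tag{5}$$

By (3), (5) and Lemma A.1(a), we obtain $N_z(s)\le C_0/s$ for $t\in J$, where we may take $C_0\ge4\pi^2$. Thus $\mathbb T^d\times J$ is covered by $3\cdot2^k$ boxes of type $(C_0/s,s)$, of total measure at most $C4^k/\Lambda_j$.

**Step 3: Summation.** If $z\in E$ and $t\in J\cap I_j$, then (3) and (5) give

$$\log\frac{H_z(s)}{|v(z)|^2}\ge\frac{a(t)}2-\frac Cs\ge\frac{2^{k-1}-C}s.$$

By Lemma A.2 and Markov's inequality, these points have measure at most $C4^ke^{-c2^k}/\Lambda_j$. The times in $I_j$ that lie in no such $J$ have length at most $16/\Lambda_j$. Summing over $k$ and then over $j$ gives $|E|\le C/\Lambda$. ∎

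### A.4 Proof of Lemma 4.4

The function $v=\nabla u/h$ satisfies the hypotheses of Proposition 4.3 with $V=F'(u)$. Let $E$ be its sublevel set, and put

$$\beta(t)=\|v(t)\|^{3/4},\qquad X=\frac v{\max\{|v|,\beta\}^2}.$$

Then $0\le X\cdot v\le1$, with $X\cdot v=1$ outside $E$. Moreover,

$$\Psi'(u)=(1-X\cdot v)\Psi'(u)+h^{-1}X\cdot\nabla\Psi(u).$$

The first term contributes at most $\int_E|\Psi'(u)|$. In the second we integrate by parts. Since $|X|\le\beta^{-1}$ and $|\operatorname{div}X|\le C|\nabla v|\beta^{-2}$,

$$\int_{\mathbb T^d}|\operatorname{div}(\psi X)|\le C\bigl(e^{-3a/4}+(\lambda e^{-a})^{1/2}\bigr).$$

By (3), $\lambda e^{-a}\le(e^{-a})'+Le^{-a}$, so $\int_I\lambda e^{-a}\le(1+L)e^{-\Lambda}$. Cauchy–Schwarz in time completes the proof. ∎

## B Entropy Upper Bound: Proof of Theorem 4.1

We use two standard facts.

First, let $u,\tilde u$ solve (P) with the same datum and $L$-Lipschitz nonlinearities $F,\tilde F$. Put $g=\tilde F-F$. Then $w=\tilde u-u$ solves $\partial_tw=\Delta w+Ww+g(u)$, where $W$ is a difference quotient of $\tilde F$ and $|W|\le L$. Hence

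$$w(t)=\int_0^tP(t,s)g(u(s))\,ds, \tag{6}$$

where $P$ is the propagator of $\Delta+W$. Its kernel $p(x,t;y,s)$ lies between $e^{-L(t-s)}$ and $e^{L(t-s)}$ times the heat kernel. Thus $\|P(t,s)\|_{L^\infty\to L^\infty}\le e^{L(t-s)}$, and

$$p\ge ce^{-L(t-s)},\qquad p+|\nabla_yp|\le Ce^{L(t-s)}\qquad(t-s\ge1). \tag{7}$$

The gradient bound follows from Duhamel's formula for the adjoint equation on $[s,s+1/2]$.

Second, for $r=1,2$, a bounded subset of $W^{r,\infty}$ on a compact interval can be partitioned into $\exp(C\eta^{-1/r})$ sets of uniform diameter at most $\eta$ (Kolmogorov and Tikhomirov, 1959).

These facts give $\mathcal H_\tau(\varepsilon)\le Ce^{L\tau}/\varepsilon$, which suffices for bounded $\tau$. We may therefore assume that $\tau$ exceeds a large constant and that $\varepsilon\le R$.

Let $\mathcal F^+$ be the set of smooth $L$-Lipschitz functions on $\mathbb R$ with $F(R)\le0\le F(-R)$. Every element of $\mathcal F$ is a uniform limit on $[-R,R]$ of elements of $\mathcal F^+$: extend it from $[-R,R]$ with slope $-L$ and convolve with an even mollifier. By (6), it suffices to cover the solutions with $F\in\mathcal F^+$ and $u_0\in U_{0,R}$. They take values in $[-R,R]$. Set

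$$h=\varepsilon\tau e^{-L\tau},\qquad\Lambda=\frac{L\tau}8,\qquad\varrho=he^{6\Lambda}=\varepsilon\tau e^{-L\tau/4}\le\varepsilon,\qquad t_*=\frac{\log\tau}L.$$

**Step 1: Few levels are critical.** For a grid point $\alpha\in\varrho\mathbb Z\cap[-R,R]$, put $J_\alpha=[\alpha-2\varrho,\alpha+2\varrho]\cap[-R,R]$. Given $F$, call $\alpha$

- *slow* if $|F(\alpha)|\le(L+1)\varrho$;
- *trapped* if every solution of $\dot\xi=F(\xi)$ starting in $J_\alpha$ stays within $2\varepsilon$ of $\alpha$ up to time $\tau$;
- *critical* if it is slow and not trapped.

There are at most $C\tau/\varepsilon$ critical points. To see this, fix an interval of length $\varepsilon$, and let $\alpha$ be its lowest critical point from which a solution escapes upward. That solution crosses $[\alpha',\alpha'+\varrho]$ for every slow point $\alpha'\in[\alpha+2\varrho,\alpha+\varepsilon]$. Its speed there is at most $(2L+1)\varrho$, so each crossing takes time at least $1/(2L+1)$. Hence the interval contains at most $2+(2L+1)\tau$ critical points with upward escape. Downward escape is symmetric.

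**Step 2: The partition.** Partition $\mathcal F^+$ so that any $F,\tilde F$ in one cell satisfy the following conditions, where $g=\tilde F-F$ and $\Psi(a)=\int_0^ag$:

1. $|g|\le h$ and $|\Psi|\le h^2$ on $[-R,R]$.
2. They have the same trapped points and the same critical points.
3. $|g|\le h/\tau$ on $J_\alpha$ for every critical $\alpha$.

In the logarithm of the number of cells, the first condition costs $C/h$, by the entropy bounds for $F$ and its primitive. The second costs $C/\varrho$. On a critical $J_\alpha$ we have $|F|\le C\varrho$, so by rescaling the third costs $C\varrho\tau/h$ for each critical point. The total is at most

$$\frac Ch\Bigl(1+\frac{\tau^2\varrho}\varepsilon\Bigr)\le\frac Ch=\frac{CA_\tau}\varepsilon.$$

It remains to show that $\|w(t)\|_\infty\le C\varepsilon$ for $t\le\tau$ whenever $F,\tilde F$ lie in one cell.

**Step 3: The solution is not yet flat.** If $t\le t_*+1$, then (6) gives $\|w(t)\|_\infty\le Ch\tau\le C\varepsilon$. Let $t>t_*+1$. The times $s\ge t_*$ contribute at most $he^{L(\tau-t_*)}/L=\varepsilon/L$ to (6). Define

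$$t_0=\min\bigl\{t_*,\ \inf\{s>0:\|\nabla u(s)\|\le he^\Lambda\}\bigr\},\qquad t_1=\min\{t_*,t_0+1/\tau\}.$$

Apply Lemma 4.4 and (7) on each interval $(k,k+1)\cap(0,t_0)$. The contribution of $(0,t_0)$ is at most

$$C\sum_{k\ge0}e^{L(\tau-k)}\Bigl(\frac h\Lambda+he^{-\Lambda/2}\Bigr)\le C\varepsilon.$$

The contribution of $(t_0,t_1)$ is at most $he^{L\tau}/\tau=\varepsilon$. If $t_1=t_*$, we are done.

Otherwise, put $a_0=u(0,t_1)$ and let $\dot\xi=F(\xi)$ with $\xi(t_1)=a_0$. We use $L^2$–$L^\infty$ smoothing for $\nabla u$ from time $t_0$ (by a limit if $t_0=0$), and Grönwall's inequality for $u-\xi$. Since $e^{Lt_*}=\tau$ and $\tau$ is large, they give

$$|\nabla u|+|u-\xi|\le C\tau^{2+d/4}he^\Lambda\le he^{2\Lambda}\qquad\text{on }[t_1,t_*]. \tag{8}$$

The speed $\beta=F(\xi)$ satisfies $|\beta'|\le L|\beta|$. Hence $|F(a_0)|/\tau\le|\beta|\le\tau|F(a_0)|$ on $[t_1,t_*]$.

**Step 4: The solution is flat and moving.** Suppose that $|F(a_0)|\ge he^{5\Lambda}$. The function $\chi=\Psi(u)/\beta$ satisfies $(\partial_s-\Delta-W)\chi=g(u)+e$, where

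$$\beta e=g(u)\bigl(F(u)-\beta\bigr)-g'(u)|\nabla u|^2-\Psi(u)\bigl(\beta'/\beta+W\bigr).$$

By (8), $|\chi|+|e|\le Ch^2e^{4\Lambda}/|\beta|\le C\tau he^{-\Lambda}\le h/\tau$. The contribution of $(t_1,t_*)$ to (6) equals

$$P(t,t_*)\chi(t_*)-P(t,t_1)\chi(t_1)-\int_{t_1}^{t_*}P(t,s)e(s)\,ds.$$

It is therefore at most $Ce^{L\tau}h/\tau=C\varepsilon$.

**Step 5: The solution is flat and slow.** Suppose that $|F(a_0)|<he^{5\Lambda}$. Choose a grid point $\alpha$ with $|\alpha-a_0|\le\varrho$. It is slow for $F$. For $s\in[t_1,t_*]$,

$$|u(s)-a_0|\le he^{2\Lambda}+t_*\tau he^{5\Lambda}\le\varrho,\qquad|\tilde u(t_1)-a_0|\le he^{2\Lambda}+Ch\tau\le\varrho.$$

So these functions take values in $J_\alpha$.

If $\alpha$ is critical, the third condition of Step 2 bounds the contribution of $(t_1,t_*)$ by $\varepsilon/L$. If not, then $\alpha$ is trapped for both $F$ and $\tilde F$. Comparison with spatially constant solutions shows that $u(t)$ and $\tilde u(t)$ are both within $2\varepsilon$ of $\alpha$, so $|w(t)|\le4\varepsilon$.

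Thus the solution operators from each cell have diameter at most $C\varepsilon$. Rescaling $\varepsilon$ proves the upper bound. ∎

## C Sign Patterns: Proof of Proposition 4.2

In Steps 1–4 we work at unit amplitude, ignoring $R$ and $R_0$, and assume that $\tau$ is large. Step 5 removes both restrictions.

**Step 1: Reference solutions.** Fix a smooth odd $L$-Lipschitz function $F_0$ with $F_0(u)=Lu$ for $|u|\le1$ and $F_0(u)=0$ for $|u|\ge3$. Fix a smooth $\varphi_0:\mathbb R\to[-1,1]$ with $\varphi_0(\cdot+\pi)=-\varphi_0$ and $\varphi_0=1$ near $0$. Put $\varphi(x)=\varphi_0(mx_1)$ for a positive integer $m$ chosen below. For small $h>0$, set

$$\Lambda=\log(1/h),\qquad a_j=4+4jh\in(4,5],\qquad1\le j\le\lfloor1/(4h)\rfloor.$$

Let $U_j$ solve (P) with nonlinearity $F_0$ and datum $a_j\varphi$. By comparison, $|U_j|\le a_j$.

By uniqueness, $U_j$ depends only on $x_1$ and $t$, and changes sign under $x_1\mapsto x_1+\pi/m$. Hence $\|\nabla U_j\|\ge m\|U_j\|$, and $\|U_j(t)\|\le5e^{(L-m^2)t}$. Smoothing gives $\|U_j(t)\|_\infty\le C\|U_j(t-1/2)\|$ with $C$ independent of $m$. We fix $m$ so that

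$$|U_j(t)|\le1/20\qquad(t\ge1). \tag{9}$$

The function $y=a_j-U_j\ge0$ satisfies $\partial_ty-\Delta y=F_0(a_j)-F_0(U_j)\le Ly$, and it vanishes initially on a fixed ball. On a smaller ball, therefore, $y\le Ce^{-c/t}$ for $t\le1$. Thus

$$\bigl|\{(x,t)\in\mathbb T^d\times(0,1):U_j\ge a_j-h/2\}\bigr|\ge c/\Lambda. \tag{10}$$

Let $t_j\le1$ be the first time at which $\max U_j\le4$. Afterwards $U_j\le4$. Before $t_j$, the function $U_j$ takes values above $4$ and below $-4$ along the $x_1$ circle, so $\|\nabla U_j\|\ge1=he^\Lambda$. Lemma 4.4 on $(0,t_j)$ gives a set $E_j$ with $|E_j|\le C/\Lambda$.

**Step 2: Storing and reading the bits.** Define

$$g_j(u)=L\bigl[(h-|u-a_j|)_+-(h-|u-a_j-2h|)_+\bigr].$$

These functions have mean zero and vanish outside the disjoint intervals $Z_j=(a_j-h,a_j+3h)\subset(4,6)$. For an index set $\mathcal J$ and $\theta\in[-1,1]^{\mathcal J}$, put

$$F_\theta=F_0+\sum_{i\in\mathcal J}\theta_ig_i.$$

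This function is $L$-Lipschitz and vanishes outside $(-6,6)$. Any subsum of the $\theta_ig_i$ is bounded by $Lh$ and has a primitive bounded by $Lh^2$.

Let $j\in\mathcal J$ with $|\theta_j|=1$, and let $u_j$ solve (P) with nonlinearity $F_\theta$ and datum $a_j\varphi$. Apply (6) to $u_j-U_j$ at time $2$. The integrand vanishes for $s\ge t_j$.

Since $U_j\le a_j$, we have $g_j(U_j)\ge0$ everywhere, and $g_j(U_j)\ge Lh/2$ on the set in (10). We bound this term from below by (7). We bound the sum of the other terms by (7) and Lemma 4.4. With $m_{ji}=|\{z\in E_j:U_j(z)\in Z_i\}|$, we obtain

$$\theta_j(u_j-U_j)(x,2)\ge h\Bigl(\frac{c_1}\Lambda-C_2\sum_{i\in\mathcal J\setminus\{j\}}m_{ji}-C_2h^{1/2}\Bigr) \tag{11}$$

for all $x$. The constants do not depend on $h$, $\mathcal J$ or $\theta$.

**Step 3: Removing interference.** The $Z_i$ are disjoint, so $\sum_im_{ji}\le C/\Lambda$. Select each index independently with a small constant probability $p_0$. Given that $j$ is selected, the sum of $m_{ji}$ over the other selected indices has mean at most $Cp_0/\Lambda$. For small $p_0$, this sum is at most $c_1/(4C_2\Lambda)$ with probability at least $1/2$.

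Let $\mathcal J$ consist of the selected indices for which this bound holds. Its expected size is at least $c/h$, so we can fix an outcome with $|\mathcal J|\ge c/h$. For small $h$, (11) becomes

$$\theta_j(u_j-U_j)(x,2)\ge\frac{c_1h}{2\Lambda}. \tag{12}$$

**Step 4: Amplification.** Choose $h=(Le^{2L}/c_1)\,\tau e^{-L\tau}$. For large $\tau$ we have $\Lambda\le L\tau$, so the right side of (12) is at least $\frac12e^{L(2-\tau)}$.

By (9), the function $U_j+\frac12\theta_je^{L(t-\tau)}$ takes values in $[-1,1]$ for $2\le t\le\tau$. Since $F_\theta$ is linear there, this function solves the same equation as $u_j$. The comparison principle and $LT<1$ give

$$\theta_ju_j\ge\frac1{2e}-\frac1{20}\ge\frac18\qquad\text{on }\Sigma_\tau.$$

This is (1) with margin $1/8$, centers $0$, and $|\mathcal J|\ge cA_\tau$ data.

**Step 5: Bounded horizons and rescaling.** If $\tau\ge T$ is bounded, take instead the single datum $0$ and $F_\theta(u)=\theta L(1-|u|)_+$. For $|\theta|=1$ and $t\ge T$, the solution satisfies $\theta u(t)\ge1-e^{-LT}$. Thus, for every $\tau\ge T$, we have a construction in $[-6,6]$ with at least $cA_\tau$ data and margin $c_*=\min\{1/8,1-e^{-LT}\}$.

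Let $c_3>0$ be small, and put $\varepsilon_1=c_*c_3$ and $\gamma=\varepsilon/c_*$. For $1\le i\le\lfloor c_3/\gamma\rfloor$, place a copy of the construction at the center $12i\gamma$, with its own parameter $\theta^{(i)}$. That is, use the nonlinearity

$$F(u)=\sum_i\gamma F_{\theta^{(i)}}\bigl((u-12i\gamma)/\gamma\bigr),$$

and replace each datum $\phi$ by $12i\gamma+\gamma\phi$.

The summands vanish outside disjoint intervals contained in $(0,18c_3)$. For small $c_3$, therefore, $F\in\mathcal F$ and all the data lie in $U_0$. Each solution stays in its own interval and is an affine image of the corresponding unit-amplitude solution. Hence (1) holds with margin $\gamma c_*=\varepsilon$ and $K\ge cA_\tau/\varepsilon$. ∎

## D Generalization Error Bounds: Proofs of Theorem 5.1 and Corollary 5.2

In all lower bounds we use Proposition 4.2 with $\varepsilon=\varepsilon_1$, so that $K\ge cA_\tau$.

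**Upper bound in Theorem 5.1(i).** The zero predictor has risk at most $R^2$. It remains to attain $CA_\tau/n$.

The class $\mathcal B_\tau$ is a compact set of continuous functions, where $U_0$ carries the uniform norm. For a closed subset $\mathcal V$, let $P(\mathcal V,\eta)$ be the largest size of a subset with mutual distances at least $\eta$. Define

$$\Phi(\mathcal V)=\int_0^{2R}\eta\log_2P(\mathcal V,\eta)\,d\eta,\qquad\Phi(\emptyset)=-\infty.$$

Theorem 4.1 gives $\Phi(\mathcal B_\tau)\le CA_\tau$.

Keep the first query of each trajectory, and process these $n$ examples in order. Let $\mathcal V$ be the set of functions consistent with the earlier examples. For a new input, let $\mathcal V_y\subset\mathcal V$ consist of those that take the value $y$. Predict the smallest maximizer $\widehat y$ of $y\mapsto\Phi(\mathcal V_y)$. By compactness and Fatou's lemma, $\Phi(\mathcal V_y)$ is jointly upper semicontinuous in the earlier examples, the input and $y$. Hence $\widehat y$ exists and is Borel measurable.

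Let $y$ be the true label. For $\eta\le|y-\widehat y|$, we have $P(\mathcal V_y,\eta)+P(\mathcal V_{\widehat y},\eta)\le P(\mathcal V,\eta)$. The product of the two terms on the left is then at most $P(\mathcal V,\eta)^2/4$. Therefore

$$2\Phi(\mathcal V_y)\le\Phi(\mathcal V_y)+\Phi(\mathcal V_{\widehat y})\le2\Phi(\mathcal V)-|y-\widehat y|^2.$$

So the total squared loss is at most $2\Phi(\mathcal B_\tau)$. Each predictor is independent of the example on which it is tested. By Jensen's inequality, the average of the $n$ predictors has expected risk at most $CA_\tau/n$.

**Lower bound in Theorem 5.1(i).** Let $\mu$ be the point mass at $z_*=(0,\tau)$. The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map $f:[-1,1]^K\to\mathbb R^K$ has a zero if $\theta_kf_k(\theta)\ge0$ whenever $|\theta_k|=1$. By (1), for every $\omega\in\{\pm1\}^K$ there is therefore $F^\omega\in\mathcal F$ with

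$$b_{F^\omega}(\phi_k,z_*)=r_k+\omega_k\varepsilon_1\qquad(1\le k\le K).$$

These equalities are exact, so a label reveals only the sign attached to its own datum.

Let $\Pi$ put mass $p=1/(2\max\{n,K\})$ on each $\phi_k$, and the remaining mass on the zero function, whose label is always zero. Choose $\omega$ uniformly. A given $\phi_k$ is absent from the sample with probability $(1-p)^n\ge1/2$. In that case its label has conditional variance $\varepsilon_1^2$. The Bayes risk is thus at least

$$\tfrac12Kp\,\varepsilon_1^2=\tfrac14\varepsilon_1^2\min\{1,K/n\}.$$

**Proof of Theorem 5.1(ii).** Dudley's entropy integral and Theorem 4.1 give

$$\widehat{\mathfrak R}(\mathcal B_\tau)\le\frac C{\sqrt n}\int_0^{2R}\sqrt{\mathcal H_\tau(\eta)}\,d\eta\le C\sqrt{A_\tau/n}.$$

For the converse, put $K'=\min\{n,K\}$, and use each of $\phi_1,\dots,\phi_{K'}$ at least $\lfloor n/K'\rfloor$ times, with no other data. Let $S_k$ be the sum of the signs $\sigma_{ij}$ attached to $\phi_k$. Subtracting $r_k$ from the corresponding values does not change the Rademacher complexity.

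Choose $\theta_k=\operatorname{sign}S_k$, with $\operatorname{sign}0=1$, and set the unused coordinates to zero. Given $(S_k)_k$, all signs in one group have the same conditional mean. Hence (1) and Khintchine's inequality give

$$\widehat{\mathfrak R}(\mathcal B_\tau)\ge\frac{\varepsilon_1}{n\sqrt q}\sum_{k\le K'}\mathbb E|S_k|\ge c\sqrt{K'/n}.\qquad∎$$

**Proof of Corollary 5.2.** Let $\Pi$ be uniform on $\phi_1,\dots,\phi_K$. By the Gilbert–Varshamov bound, there are at least $e^{K/8}$ vertices of $[-1,1]^K$ at mutual Hamming distance at least $K/4$. By (1), their operators are at mutual distance at least $\varepsilon_1$ in $L^2(\Pi\otimes\mu)$.

Once its randomness is fixed, the procedure has at most $2^B$ outputs. Each output is at distance less than $\varepsilon_1/2$ from at most one of these operators. The assumption on $B$ gives $2^B\le e^{K/8}/2$, so the risk averaged over these targets is at least $\varepsilon_1^2/8$. Averaging over the randomness completes the proof. ∎
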